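# Sharp Generalization Bounds for Decision-Focused Learning of Inverse Noncooperative Games

Claude

*Autonomous unpublished manuscript*

**Abstract:** Decision-focused learning fits a game to data by minimizing the prediction error of its equilibrium. How far can the true risk of the fitted game exceed its empirical risk $\hat R$ on $n$ samples? For affine variational inequalities, Al-Tawaha et al. (2022) give the rate $\sqrt{\hat R/n}\log n+\log^2(n)/n$, with a constant that counts the possible active sets. We show that the correct rate is $\sqrt{\hat R\,\Gamma/n}+\Gamma/n$, where
$$\Gamma=\min\{m,\ p+k+\log\min(n,1/\hat R)\}$$
after normalization. Here $m\le\infty$ is the number of parameters, $p$ is the dimension of the joint strategy, and $k$ is the rank of the dependence of the constraints on the parameters. The bound covers strongly monotone, possibly nonlinear games that are linear in their parameters, over bounded closed convex strategy sets. A lower bound, attained by affine problems with the squared loss, matches it simultaneously in $n,\hat R,m,p$ and $k$.

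**Keywords:** inverse games, variational inequalities, decision-focused learning, optimistic rates, generic chaining.

## 1. INTRODUCTION

Markets, traffic networks and shared resources are commonly modeled as games whose equilibria solve a variational inequality (VI) (Facchinei and Pang, 2003). An observer usually sees the players' actions but not their utilities. The inverse problem is to learn utilities that predict future actions. One approach fits the equilibrium conditions and then solves the fitted game (Bertsimas et al., 2015). Decision-focused learning (DFL) instead minimizes the prediction error directly, so its hypotheses are solution functions of a VI.

For smooth nonnegative losses, one expects the true risk $R$ to satisfy an *optimistic* bound
$$R\le\hat R+\mathcal O\Big(\sqrt{\hat R\,\Gamma/n}+\Gamma/n\Big).\tag{1}$$
Srebro et al. (2010) prove (1) for general classes with a factor $\log^3n$ in $\Gamma$. Reeve and Kabán (2020) treat vector outputs, again with several logarithms. The closest work is Al-Tawaha et al. (2022). For affine VIs with $n_{ineq}$ inequalities and $n_{eq}$ equalities, their Theorem 1 has $\Gamma$ of order $\sum_{i=n_{eq}}^p\binom{n_{ineq}}i\log^2n$. Their Theorem 2, for generic VIs, has $\log^3n$.

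Related results do not determine $\Gamma$. The covering bounds of Jin et al. (2022) also grow with the number of inequalities. Wu Fung and Berkels (2024) obtain an $n^{-1/2}$ rate for implicit networks, and Fatemi et al. (2026) prove tight bounds for noiseless inverse optimization. For large-margin halfspaces, the sharp logarithm is that of the inverse empirical margin loss (Grønlund et al., 2020; Larsen and Schalburg, 2025). That result concerns scalar linear predictors, whereas an equilibrium is vector-valued and depends nonlinearly and nonsmoothly on the parameters.

Our contributions are the following.

- We prove (1) with the $\Gamma$ of the abstract (Theorem 1). The squared logarithm becomes a single logarithm, which is added to $p+k$ and does not multiply it. The count of active sets disappears, and known strategy sets can have any number of constraints at no cost. Kernel models with $m=\infty$ are included.
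- For generic VIs with a Lipschitz parametrization, we prove (1) with $\Gamma=m$ (Theorem 2). Thus no logarithm is needed in fixed dimension.
- We prove a matching lower bound (Theorem 3). It also shows that, in the worst case over parameter sets, no estimator of the parameter has a smaller order of excess risk than DFL.

**Notation.** We write $\|\cdot\|$ for Hilbert and operator norms, $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm, and $\mathcal P_Y$ for the projection onto $Y$. The letters $C,c>0$ denote universal constants that may change between occurrences. Logarithms are natural.

## 2. PROBLEM FORMULATION

Let $u$ be a context and $\omega\in\Omega$ a parameter. The set $\Omega$ is any subset of the centered ball of radius $\bar\Omega$ in a separable Hilbert space $\mathcal W$ of dimension $1\le m\le\infty$. Let $Y_{u,\omega}\subseteq\mathbb R^p$ be the joint strategy set, and let $F_{u,\omega}$ stack the gradients of the players' costs. The predicted equilibrium $y_\omega(u)$ is the point $y\in Y_{u,\omega}$ with
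$$\langle F_{u,\omega}(y),z-y\rangle\ge0\quad\text{for all }z\in Y_{u,\omega}.\tag{2}$$
Given i.i.d. observations $(u_i,y_i)_{i\le n}$ from an arbitrary distribution, put
$$R(\omega)=\mathbb E\,\ell(y_\omega(u),y),\qquad\hat R(\omega)=\frac1n\sum_{i=1}^n\ell(y_\omega(u_i),y_i),\qquad R^*=\inf_\Omega R.$$
DFL returns a minimizer of $\hat R$. All functions of the data are assumed measurable.

## 3. METHODOLOGY

**Assumption 1.** *The following hold for all $u$ and all $\omega,\omega'\in\Omega$.*

*(a) The set $Y_{u,\omega}$ is nonempty, closed and convex, and lies in a convex set $Y_u$ of diameter at most $D$. The map $F_{u,\omega}$ is $L$-Lipschitz and $\mu$-strongly monotone on $Y_u$.*

*(b) We have $F_{u,\omega}(y)=F_u^0(y)+\Phi_u(y)\omega$, where the linear maps $\Phi_u(y):\mathcal W\to\mathbb R^p$ satisfy $\|\Phi_u(y)\|\le L_\Phi$ and $\|\Phi_u(y)-\Phi_u(y')\|\le L_\Phi\|y-y'\|/D$ on $Y_u$.*

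*(c) There is a linear map $H_u:\mathcal W\to\mathbb R^k$ with $\|H_u\|\le L_Y$ such that $\|\mathcal P_{Y_{u,\omega}}x-\mathcal P_{Y_{u,\omega'}}x\|\le\|H_u(\omega-\omega')\|$ for all $x$.*

**Assumption 2.** *For each $y$, the loss $\ell(\cdot,y)$ is nonnegative with an $L_\ell$-Lipschitz gradient on $\mathbb R^p$. Moreover, $\ell(y_\omega(u),y)\le\ell_{\max}$.*

Part (a) makes the solution of (2) exist and be unique. The affine map $Qy+Eu+b$, with $\omega=(Q,E,b)$ in the Frobenius norm, satisfies (b) with $L_\Phi=2\bar Y+\bar{\mathcal U}+1$ when $\|y\|\le\bar Y$ and $\|u\|\le\bar{\mathcal U}$.

If the strategy sets do not depend on $\omega$, then (c) holds with $k=0$ and $L_Y=0$. Learned polyhedra $\{y:Gy\le h_u+J_u\omega\}$ are also covered. By Yen (1995), the projections of a point onto nonempty sets $\{Gy\le h\}$ and $\{Gy\le h'\}$ differ by at most $c_G\|h-h'\|$, where $c_G$ depends only on $G$. Hence (c) holds with $k=\sup_u\operatorname{rank}J_u$ and $L_Y=c_G\sup_u\|J_u\|$.

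These constants enter the bounds only through
$$\Lambda=\sqrt2\Big(\frac{L_\Phi}\mu+\frac{2L^2L_Y}{\mu^2}\Big),\qquad B=\ell_{\max}+L_\ell\Lambda^2\bar\Omega^2.\tag{3}$$

Dudley's integral loses a logarithm here because it pays the worst covering number at every scale. We use a theorem of Talagrand (2005) that gives each parameter one budget for all scales. Uniform convexity is used in this way for squares of linear forms by Guédon et al. (2008). Separating the losses by amplitude goes back to work on restricted isometries (Haviv and Regev, 2016), where Burstein et al. (2026) share one budget among the amplitudes.

Two further difficulties arise for VIs. The operator that controls the equilibrium depends on the equilibrium itself, and (1) requires coefficient one on $\hat R$ with no extra logarithm. We handle both by revealing the amplitudes and the operators gradually along a tree of partitions.

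## 4. PROPERTIES OF THE SOLUTION FUNCTION OF VI

The first lemma is a classical sensitivity estimate (cf. Dafermos, 1988). All proofs are in the appendices.

**Lemma 1.** *Under Assumption 1(a), suppressing $u$,*
$$\|y_\omega-y_{\omega'}\|\le\frac1\mu\|F_\omega(y_{\omega'})-F_{\omega'}(y_{\omega'})\|+\frac{2L^2}{\mu^2}\sup_x\|\mathcal P_{Y_\omega}x-\mathcal P_{Y_{\omega'}}x\|.$$

Put $s=p+k$ and $T_u(y)=\sqrt2\,(\mu^{-1}\Phi_u(y),\,2L^2\mu^{-2}H_u):\mathcal W\to\mathbb R^s$. Under Assumption 1, the right side above is at most $\|T_u(y_{\omega'})(\omega-\omega')\|$. Assumption 2 gives $\|\nabla\ell\|^2\le2L_\ell\ell$, so $\sqrt\ell$ is $\sqrt{L_\ell/2}$-Lipschitz.

**Normalization.** Divide $\omega$ by $\bar\Omega$, $T_u$ by $\Lambda$, the predictions and $D$ by $\Lambda\bar\Omega$, and $\ell$ by $B$. Write $g_\omega(u,y)=\sqrt{\ell(y_\omega(u),y)}\in[0,1]$. Then $\Omega$ lies in the unit ball, and
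$$|g_\omega-g_{\omega'}|\le\|y_\omega(u)-y_{\omega'}(u)\|\le\|T_u(y_{\omega'}(u))(\omega-\omega')\|,\tag{4}$$
$$\|T_u(y)\|\le1,\qquad\|T_u(y)-T_u(y')\|\le\|y-y'\|/D.\tag{5}$$
The set $S_u=\{y_\omega(u):\omega\in\Omega\}$ has diameter at most $\min(D,2)$. We replace $D$ by this minimum, which preserves (5). We use this normalization everywhere except in the theorem statements and the lower bound.

For $y,y'\in S_u$ define $M_u(y,y')=(T_u(y)-T_u(y'))/\sqrt{\|y-y'\|/D}$, with $M_u(y,y)=0$. Define the seminorm
$$|x|_u=\sup_{y,y'\in S_u}\max\{\|T_u(y)x\|,\|M_u(y,y')x\|\}\le\|x\|.$$

**Lemma 2.** *If $\xi$ is a standard Gaussian vector in a finite-dimensional subspace of $\mathcal W$, then $(\mathbb E|\xi|_u^q)^{1/q}\le C\sqrt{s+q}$ for all $q\ge1$.*

## 5. BOUNDS ON GENERALIZATION ERROR

### 5.1 Local complexity bound

In the next two lemmas, $\Theta$ is a finite subset of a Euclidean unit ball, and $\xi,\gamma$ are standard Gaussian vectors. The cell of a partition $\mathcal A_j$ that contains $\omega$ is denoted by $A_j(\omega)$.

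**Lemma 3.** *Let $|\cdot|_*$ be a seminorm with $\mathbb E|\xi|_*\le w$, where $w\ge1$. Let $\epsilon_j=D2^{-j}$ with $0<D\le2$. There are nested partitions $\mathcal A_0,\dots,\mathcal A_J$ of $\Theta$, the last into singletons, and numbers $K_j(A)\ge1$ such that the cells of $\mathcal A_j$ have $|\cdot|_*$-diameter at most $\epsilon_j$ and*
$$\sum_j\sum_{A\in\mathcal A_j}e^{-K_j(A)}\le1,\qquad\max_\omega\sum_j\epsilon_j^2K_j(A_j(\omega))\le Cw^2.$$

The next lemma is the main tool. An operator introduced at one level controls increments at all later levels, but it is charged for entropy only once.

**Lemma 4.** *Take the partitions of Lemma 3. Let $\Delta_j(\omega)$ be linear maps into Euclidean spaces that depend on $\omega$ only through $A_j(\omega)$. Let $c_j(\omega)$ be at least the diameter of the image $\Delta_j(\omega)A_j(\omega)$. Suppose $f:\Theta\to\mathbb R^n$ satisfies*
$$\|f(\omega)-f(\omega')\|^2\le\sum_{l<j}\|\Delta_l(\omega)(\omega-\omega')\|^2+c_j(\omega)^2+c_j(\omega')^2\tag{6}$$
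*whenever $j$ is the first level separating $\omega$ and $\omega'$. Then*
$$\mathbb E\max_\omega\langle\gamma,f(\omega)\rangle\le\max_\omega\Big(\sum_j\|\Delta_j(\omega)\|_{\rm HS}^2\Big)^{1/2}+C\max_\omega\sum_jc_j(\omega)\sqrt{K_j(A_j(\omega))}.$$

**Proposition 1.** *Let Assumptions 1 and 2 hold, with the normalization above. For every sample, every $r\in(0,1]$ and independent uniform signs $\sigma_i$,*
$$\mathbb E_\sigma\sup_{\omega:\hat R(\omega)\le r}\Big|\frac1n\sum_{i=1}^n\sigma_i\,\ell(y_\omega(u_i),y_i)\Big|\le C\sqrt{\frac{r\,(p+k+\log(e/r))}n}.$$

### 5.2 Generalization bound

For $0\le r\le B$ and $\delta\in(0,1)$, with $B/0=\infty$, define
$$\Gamma(r)=\min\{m,\ p+k+\log\min(n,B/r)\},\qquad\rho(r)=\frac{B\,(\Gamma(r)+\log(1/\delta))}n.$$

**Theorem 1.** *Let Assumptions 1 and 2 hold. With probability at least $1-\delta$, every $\omega\in\Omega$ satisfies*
$$R(\omega)\le\hat R(\omega)+C\Big(\sqrt{\hat R(\omega)\,\rho(\hat R(\omega))}+\rho(\hat R(\omega))\Big),\tag{7}$$
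*and every minimizer $\hat\omega$ of $\hat R$ satisfies*
$$R(\hat\omega)\le R^*+C\Big(\sqrt{R^*\rho(R^*)}+\rho(R^*)\Big).\tag{8}$$

The alternative $\Gamma=m$ needs less structure and follows from ordinary chaining.

**Theorem 2.** *Let $m<\infty$, let Assumption 2 hold, and suppose that $\|y_\omega(u)-y_{\omega'}(u)\|\le\Lambda\|\omega-\omega'\|$ for all $u,\omega,\omega'$. Define $B$ from this $\Lambda$ as in (3). Then the conclusions of Theorem 1 hold with $\Gamma\equiv m$.*

By Lemma 1, this applies under Assumption 1(a) whenever the operator and the projections are uniformly Lipschitz in $\omega$. An example is a strongly monotone game whose costs are smooth neural networks with bounded weights and inputs.

### 5.3 Lower bound

**Theorem 3.** *There is a universal $c>0$ with the following property. Let $p,m\ge1$, $k\ge0$, and $r=t/(4n)$ for an integer $t\ge0$ with $t+1\le cn$. Put*
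$$\Gamma_0=\min\Big\{m,\ p+k+\log\frac n{t+1}\Big\},\qquad\theta=c\Big(\sqrt{\frac{r\Gamma_0}n}+\frac{\Gamma_0}n\Big),$$
*and suppose $\Gamma_0\le cn$. There is an affine VI over polytopes, with the squared loss, that satisfies Assumptions 1 and 2 on the unit ball of $\mathcal W$ with these $p,k,m$ and a universal $B$, and for which the following hold.*

*(a) Let $\Omega$ be the unit ball. For some distribution with $R^*=0$, with probability at least $1/3$ there is an $\omega$ with $\hat R(\omega)\le r$ and $R(\omega)\ge r+\theta$.*

*(b) There is a finite subset $\Omega$ of the unit ball such that, for every estimator $\hat\omega$ with values in $\Omega$, some distribution has $R^*=r$ and $\mathbb P(R(\hat\omega)\ge r+\theta)\ge1/4$.*

Since $\Gamma_0$ and $\Gamma(r)$ agree up to constants, part (a) matches (7) and part (b) matches (8). For $t=0$, the parameter in (a) minimizes the empirical risk. Thus the remaining logarithm is needed for DFL itself when $m$ is large, even for a well-specified model. Taking $k=m$ shows that Theorem 2 is also sharp.

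## 6. CONCLUSION AND FUTURE DIRECTIONS

We determined the worst-case generalization error of strongly monotone VI models, up to constants, as a function of $n,\hat R,m,p$ and $k$. Three questions remain.

- The lower bound keeps $B$ constant. We do not claim that the dependence of (3) on $L/\mu$ is optimal.
- The instances that force the terms $p$ and $k$ use exponentially many inequalities. Better bounds may hold when there are few.
- Theorem 3(b) uses a nonconvex parameter set. For convex sets, another estimator may improve on DFL.

## REFERENCES

Al-Tawaha, A., Kaushik, H., Sel, B., Jia, R., and Jin, M. (2022). Decision-focused learning for inverse noncooperative games: Generalization bounds and convergence analysis. Extended manuscript.

Bertsimas, D., Gupta, V., and Paschalidis, I.C. (2015). Data-driven estimation in equilibrium using inverse optimization. *Mathematical Programming*, 153(2).

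Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *Comptes Rendus Mathématique*, 334(6).

Burstein, W., Iosevich, A., and Krause, B. (2026). Fourier ratio and restricted isometry via entropic descent. *arXiv:2609.22568*.

Dafermos, S. (1988). Sensitivity analysis in variational inequalities. *Mathematics of Operations Research*, 13(3).

Facchinei, F. and Pang, J.S. (2003). *Finite-Dimensional Variational Inequalities and Complementarity Problems*. Springer.

Fatemi, P., Maskan, H., Sra, S., and Mohajerin Esfahani, P. (2026). Tight generalization bounds for noiseless inverse optimization. *arXiv:2605.08866*.

Feldman, V. (2016). Generalization of ERM in stochastic convex optimization: The dimension strikes back. *NeurIPS*.

Grønlund, A., Kamma, L., and Larsen, K.G. (2020). Near-tight margin-based generalization bounds for support vector machines. *ICML*.

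Guédon, O., Mendelson, S., Pajor, A., and Tomczak-Jaegermann, N. (2008). Majorizing measures and proportional subsets of bounded orthonormal systems. *Revista Matemática Iberoamericana*, 24(3).

Haviv, I. and Regev, O. (2016). The restricted isometry property of subsampled Fourier matrices. *SODA*.

Jin, M., Khattar, V., Kaushik, H., Sel, B., and Jia, R. (2022). On solution functions of optimization: Universal approximation and covering number bounds. *arXiv:2212.01314*.

Joag-Dev, K. and Proschan, F. (1983). Negative association of random variables with applications. *Annals of Statistics*, 11(1).

Kakade, S.M., Sridharan, K., and Tewari, A. (2008). On the complexity of linear prediction: Risk bounds, margin bounds, and regularization. *NeurIPS*.

Larsen, K.G. and Schalburg, N. (2025). Tight generalization bounds for large-margin halfspaces. *arXiv:2502.13692*.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

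Reeve, H.W.J. and Kabán, A. (2020). Optimistic bounds for multi-output prediction. *arXiv:2002.09769*.

Srebro, N., Sridharan, K., and Tewari, A. (2010). Smoothness, low-noise and fast rates. *NeurIPS*.

Talagrand, M. (2005). *The Generic Chaining*. Springer.

van Handel, R. (2016). Chaining, interpolation, and convexity II: The contraction principle. *arXiv:1610.05199*.

Wu Fung, S. and Berkels, B. (2024). A generalization bound for a family of implicit networks. *arXiv:2410.07427*.

Yen, N.D. (1995). Lipschitz continuity of solutions of variational inequalities with a parametric polyhedral constraint. *Mathematics of Operations Research*, 20(3).

## Appendix A. PROOFS OF SECTION 4

We use Gaussian concentration, Dudley's bound, the Sudakov–Fernique comparison and symmetrization in their standard forms (Ledoux and Talagrand, 1991).

### A.1 Proof of Lemma 1

Write $y=y_\omega$ and $y'=y_{\omega'}$. Let $\tilde y$ solve the VI with operator $F_\omega$ on $Y_{\omega'}$. Strong monotonicity and the inequalities defining $\tilde y$ and $y'$ give
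$$\mu\|y'-\tilde y\|^2\le\langle F_\omega(y')-F_\omega(\tilde y),y'-\tilde y\rangle\le\langle F_\omega(y')-F_{\omega'}(y'),y'-\tilde y\rangle.$$
This bounds $\|y'-\tilde y\|$ by the first term of the lemma.

The map $z\mapsto z-\mu L^{-2}F_\omega(z)$ is Lipschitz on $Y_u$ with constant $\sqrt{1-\mu^2/L^2}\le1-\mu^2/(2L^2)$. Its compositions with $\mathcal P_{Y_\omega}$ and $\mathcal P_{Y_{\omega'}}$ fix $y$ and $\tilde y$, respectively. Hence
$$\|y-\tilde y\|\le\Big(1-\frac{\mu^2}{2L^2}\Big)\|y-\tilde y\|+\sup_x\|\mathcal P_{Y_\omega}x-\mathcal P_{Y_{\omega'}}x\|.$$
Rearranging gives the second term. □

### A.2 Proof of Lemma 2

Take two pairs $(y,y')$ and $(z,z')$ in $S_u$, ordered so that $a=\|y-y'\|/D\ge b=\|z-z'\|/D$. Put $\eta=(\|y-z\|+\|y'-z'\|)/D$. We claim that
$$\|M_u(y,y')-M_u(z,z')\|\le2\sqrt\eta.$$
If $a\le\eta$, both operators have norm at most $\sqrt\eta$ by (5). Otherwise $b\ge a-\eta>0$, and the difference has norm at most
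$$\frac\eta{\sqrt a}+b\Big(\frac1{\sqrt b}-\frac1{\sqrt a}\Big)\le\sqrt\eta+\sqrt a-\sqrt b\le2\sqrt\eta.$$

Now $|x|_u=\sup_{v\in V}\langle v,x\rangle$, where $V$ consists of the vectors $T_u(y)^*h$ and $M_u(y,y')^*h$ with $h$ a unit vector in $\mathbb R^s$. For $0<\tau\le1$, take nets of radius $cD\tau^2$ for $y,y'$ and of radius $c\tau$ for $h$. They show that $V$ has a $\tau$-net of size at most $(C/\tau)^{4p+s}$. Since $V$ lies in the unit ball, Dudley's bound gives $\mathbb E|\xi|_u\le C\sqrt s$. The seminorm is 1-Lipschitz, so Gaussian concentration gives the moment bound. □

## Appendix B. PROOFS OF SECTION 5

### B.1 Proof of Lemma 3

Adding a small multiple of the Euclidean norm, we may assume that $|\cdot|_*$ is a norm with Gaussian mean at most $2w$. Let $N(\tau)$ be the covering number of the Euclidean unit ball at radius $\tau$ in this norm. We use two published results.

- The dual Sudakov inequality (Ledoux and Talagrand, 1991, Section 3.3) states that $\sup_\tau\tau^2\log N(\tau)\le C(\mathbb E|\xi|_*)^2$.
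- Talagrand (2005, Theorem 3.1.3), applied to the Euclidean ball, gives nested partitions $\mathcal Q_l$, $l\ge0$, of that ball with $|\mathcal Q_l|\le2^{2^l}$ and
$$\sup_\omega\sum_l2^l\operatorname{diam}_*(Q_l(\omega))^2\le C\sup_\tau\tau^2\log N(\tau).$$
See also van Handel (2016, Section 5.3).

Let $l_j(\omega)$ be the least $l$ with $\operatorname{diam}_*Q_l(\omega)\le\epsilon_j$. The sets $A_j(\omega)=\Theta\cap Q_{l_j(\omega)}(\omega)$ form nested partitions, which eventually consist of singletons. Put $K_j=2^{l_j+1}+j+1$. The first sum in the lemma is at most
$$\sum_{j\ge0}e^{-j-1}\sum_{l\ge0}(2/e^2)^{2^l}<1.$$
If $l_j(\omega)=l\ge1$, then $\epsilon_j<\operatorname{diam}_*Q_{l-1}(\omega)$. The sum of $\epsilon_j^2$ over these $j$ is therefore at most $\frac43\operatorname{diam}_*(Q_{l-1}(\omega))^2$. Consequently
$$\sum_j\epsilon_j^2K_j\le C+C\sum_l2^l\operatorname{diam}_*(Q_l(\omega))^2\le Cw^2.\qquad\square$$

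### B.2 Proof of Lemma 4

Call a pair $a=(j,A)$ with $A\in\mathcal A_j$ a node. Write $\Delta_a$ and $K_a$ for its data, put $d_a=\operatorname{diam}(\Delta_aA)$, and choose $v_a\in A$. Give the nodes independent standard Gaussian vectors $\xi_a$ and scalars $\zeta_a$. If $a_0,\dots,a_J$ are the nodes containing $\omega$, set
$$X_\omega=\sum_j\langle\xi_{a_j},\Delta_{a_j}(\omega-v_{a_j})\rangle+\sum_jc_j(\omega)\zeta_{a_j}.$$
By independence, $\mathbb E(X_\omega-X_{\omega'})^2$ is at least the right side of (6). By the Sudakov–Fernique comparison, it suffices to bound $\mathbb E\max_\omega X_\omega$.

We use a smooth conjugate potential, as in Kakade et al. (2008), but restrict it to each cell. For $\lambda>0$ and $a=(j,A)$, let
$$\Psi_a(x)=\max_{z\in\operatorname{conv}A}\Big\{\langle x,z\rangle-\frac\lambda2\|z\|^2\Big\}.$$
Its gradient is $\mathcal P_{\operatorname{conv}A}(x/\lambda)$, which is $1/\lambda$-Lipschitz. Let $x_a$ be the sum of $\Delta_b^*\xi_b$ over the strict ancestors $b$ of $a$, and put
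$$U_a=\Psi_a(x_a+\Delta_a^*\xi_a)-\Psi_a(x_a)-\langle\xi_a,\Delta_av_a\rangle-\frac{\|\Delta_a\|_{\rm HS}^2}{2\lambda}.$$
Smoothness gives $\mathbb E[U_a\mid x_a]\le0$. The gradient of $U_a$ in $\xi_a$ is $\Delta_a(\nabla\Psi_a-v_a)$, which has norm at most $d_a$. By Gaussian concentration and $\sum_ae^{-K_a}\le1$, with probability at least $1-2e^{-t}$ all nodes satisfy
$$U_a\le d_a\sqrt{2(K_a+t)},\qquad\zeta_a\le\sqrt{2(K_a+t)}.$$

Along a path we have $\Psi_{a_{j+1}}\le\Psi_{a_j}$, $\Psi_{a_0}(0)\le0$, and $\Psi_{a_J}(x)\ge\langle x,\omega\rangle-\lambda/2$. Put $S^2=\max_\omega\sum_j\|\Delta_j(\omega)\|_{\rm HS}^2$. Telescoping gives
$$\sum_j\langle\xi_{a_j},\Delta_{a_j}(\omega-v_{a_j})\rangle\le\frac\lambda2+\frac{S^2}{2\lambda}+\sum_jU_{a_j}.$$
Since $K_a\ge1$ and $d_{a_j}\le c_j(\omega)$, on the event above every $\omega$ satisfies
$$X_\omega\le\frac\lambda2+\frac{S^2}{2\lambda}+2\sqrt{2(1+t)}\sum_jc_j(\omega)\sqrt{K_{a_j}}.$$
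Integrate the tail bound and minimize over $\lambda$. □

### B.3 Proof of Proposition 1

By continuity and separability, it suffices to treat a finite set $\Theta\subseteq\{\hat R\le r\}$. We work in its linear span. For a function $\phi$ of the sample index, write $[\phi]_q=(\frac1n\sum_i|\phi(i)|^q)^{1/q}$. We regard $g_\omega$ and $y_\omega$ as functions of $i$, and write $|x|$ for the function $i\mapsto|x|_{u_i}$. Thus $[g_\omega]_2^2\le r$ on $\Theta$.

Take $q=8+2\log(1/r)$ and $|x|_*=[\,|x|\,]_q$. Lemma 2 and Jensen's inequality give $\mathbb E|\xi|_*\le C\sqrt{s+q}$. Apply Lemma 3 to this seminorm, and choose a representative in each cell. Since $3^{4-q}\le r^2$, every $\phi\ge0$ satisfies
$$[\phi]_q\le\epsilon\quad\Longrightarrow\quad[\phi\mathbf 1\{\phi>3\epsilon\}]_4\le\sqrt r\,\epsilon.\tag{B.1}$$

**Step 1: weights.** Fix $\omega$, write $g=g_\omega$, and let $v_j$ be the representative of $A_j(\omega)$. Define
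$$W_{-1}=0,\qquad W_j=\max_{l\le j}(g_{v_l}-3\epsilon_l)_+,\qquad h_j=\sqrt{W_j^2-W_{j-1}^2}.$$
Both $W_j$ and $h_j$ depend on $\omega$ only through $A_j(\omega)$.

Put $b_j=(|g-g_{v_j}|-3\epsilon_j)_+$. By (4) and (B.1), $[b_j]_4\le\sqrt r\epsilon_j$. Since $W_j\le g+\sum_lb_l$ and $\sum_l\epsilon_l\le4$,
$$[W_j]_2\le5\sqrt r,\qquad\sum_j[h_j]_2^2\le25r.\tag{B.2}$$
As $W_j\le1$, Hölder's inequality and $r^{-2/q}\le e$ give, for every $\phi$,
$$[W_j\phi]_2\le(25r)^{1/2-2/q}[\phi]_{q/2}\le C\sqrt r\,[\phi]_{q/2}.\tag{B.3}$$
For $j\ge1$ we have $h_j^2\le2(W_j-W_{j-1})\le2(|g_{v_j}-g_{v_{j-1}}|+3\epsilon_j)$. Together with $h_0\le1$, this gives
$$[h_j^2]_2\le C2^{-j}.\tag{B.4}$$

Let $\beta_j(\omega)=[g^2\mathbf 1\{g>2W_j\}]_2$ and $\beta_{-1}=0$. Since $W_j\ge g-b_j-6\epsilon_j$, the inequality $g>2W_j$ implies $g<2b_j+12\epsilon_j$. In that case $g\le4b_j$ or $g\le24\epsilon_j$. Summing geometric series,
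$$\sum_j\frac{\beta_j(\omega)^2}{\epsilon_j^2}\le256r^2\sum_j\epsilon_j^2+\frac1n\sum_ig(i)^4\sum_{j:\,\epsilon_j\ge g(i)/24}\epsilon_j^{-2}\le Cr.\tag{B.5}$$

**Step 2: operators.** Put $T_j(i)=T_{u_i}(y_{v_j}(u_i))$ and $Z_j=T_j-T_{j-1}$, with $Z_0=0$. Define
$$\Delta_jx=\frac1{\sqrt n}\Big(h_j(i)T_j(i)x,\ \ 2^{j/4}W_j(i)Z_j(i)x\Big)_{i\le n}.$$
This map depends on $\omega$ only through $A_j(\omega)$. Let $\eta_j=\|y_{v_j}-y_{v_{j-1}}\|/D$, with $\eta_0=0$. By (4), (5) and the definition of the seminorm,
$$[\eta_j]_q\le2^{1-j},\qquad\|Z_j\|\le\eta_j,\qquad\|Z_jx\|\le\sqrt{\eta_j}\,|x|.$$
Each $T_j(i)$ and $Z_j(i)$ has rank at most $s$. Hence (B.2) and (B.3) give
$$\sum_j\|\Delta_j\|_{\rm HS}^2\le s\sum_j\Big([h_j]_2^2+2^{j/2}[W_j\eta_j]_2^2\Big)\le Csr.\tag{B.6}$$

Let $x$ be a difference of two points of $A_j(\omega)$, so that $[\,|x|\,]_q\le\epsilon_j$. Split according to whether $|x|\le3\epsilon_j$, and use Cauchy–Schwarz and (B.1) on the remainder:
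$$[h_j|x|]_2^2\le9\epsilon_j^2[h_j]_2^2+r\epsilon_j^2[h_j^2]_2.$$
By (B.3) and Hölder's inequality,
$$2^{j/2}[W_j\sqrt{\eta_j}\,|x|]_2^2\le Cr2^{j/2}[\eta_j]_q\,\epsilon_j^2\le Cr2^{-j/2}\epsilon_j^2.$$
The sum of the two left sides bounds $\|\Delta_jx\|^2$. By (B.2) and (B.4), the diameters $d_j(\omega)=\operatorname{diam}(\Delta_jA_j(\omega))$ therefore satisfy
$$\sum_jd_j(\omega)^2/\epsilon_j^2\le Cr.\tag{B.7}$$

**Step 3: increments.** Let $\omega'\in A_j(\omega)$, $g'=g_{\omega'}$ and $x=\omega-\omega'$. Put $\eta'=\|y_{\omega'}-y_{v_j}\|/D$, so that $[\eta']_q\le2^{-j}$. At indices where $\max(g,g')\le2W_j$, inequality (4) gives
$$|g^2-g'^2|\le4W_j\big(\|T_jx\|+\sqrt{\eta'}\,|x|\big).$$
At all other indices, $|g^2-g'^2|\le g^2\mathbf 1\{g>2W_j\}+g'^2\mathbf 1\{g'>2W_j\}$.

For $l\le j$, weighted Cauchy–Schwarz gives $\|T_jx\|^2\le2\|T_lx\|^2+C\sum_{l<t\le j}2^{t/2}\|Z_tx\|^2$. Multiply by $h_l^2$ and sum over $l$, using $\sum_{l\le t}h_l^2=W_t^2$:
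$$W_j^2\|T_jx\|^2\le C\sum_{l\le j}\Big(h_l^2\|T_lx\|^2+2^{l/2}W_l^2\|Z_lx\|^2\Big).$$
Averaging over the sample and applying (B.3) to the term with $\eta'$, we obtain
$$[g^2-g'^2]_2^2\le C\Big(\sum_{l\le j}\|\Delta_lx\|^2+r2^{-j}\epsilon_j^2+\beta_j(\omega)^2+\beta_j(\omega')^2\Big).\tag{B.8}$$
For a pair separated at level $0$, we use $|g-g'|\le D=\epsilon_0$, which gives $[g^2-g'^2]_2^2\le4r\epsilon_0^2$.

**Step 4: conclusion.** Set
$$c_j(\omega)^2=d_j(\omega)^2+\beta_{j-1}(\omega)^2+r2^{-j}\epsilon_j^2.$$
For a pair first separated at level $j\ge1$, apply (B.8) at level $j-1$. Together with the bound at level $0$, this proves (6) for $f(\omega)=cn^{-1/2}(g_\omega(i)^2)_{i\le n}$ with a small universal $c$.

By (B.5) and (B.7), $\sum_jc_j^2/\epsilon_j^2\le Cr$. Cauchy–Schwarz and Lemma 3 then give $\sum_jc_j\sqrt{K_j}\le C\sqrt{r(s+q)}$. Lemma 4 and (B.6) yield
$$\mathbb E\max_{\omega\in\Theta}\frac1n\sum_i\gamma_ig_\omega(i)^2\le C\sqrt{r(s+q)/n}.$$
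Inserting absolute values costs a factor $2$ plus the contribution of one fixed parameter, which is at most $\sqrt{r/n}$. Replacing Gaussians by signs costs a factor $\sqrt{\pi/2}$. □

### B.4 Proof of Theorems 1 and 2

We prove, in normalized units, that with probability at least $1-\delta$ all $\omega$ satisfy
$$|R(\omega)-\hat R(\omega)|\le C\Big(\sqrt{R(\omega)\rho(R(\omega))}+\rho(R(\omega))\Big).\tag{B.9}$$
It suffices to prove this separately for each alternative in $\Gamma$. A union bound with $\delta/2$ then gives the minimum, because $\Gamma\ge1$.

**The dimension-free alternative.** For $r\in(0,1]$, put $V_r=\sup_{R(\omega)\le r}|R(\omega)-\hat R(\omega)|$ and $\kappa=s+\log(e/r)$. An empty supremum is zero. The set $\{R\le r\}$ is contained in $\{\hat R\le\min(1,r+V_r)\}$. Symmetrization, Proposition 1 applied conditionally on the sample, and Jensen's inequality give
$$\mathbb EV_r\le C\sqrt{(r+\mathbb EV_r)\kappa/n},\qquad\text{so}\qquad\mathbb EV_r\le C\big(\sqrt{r\kappa/n}+\kappa/n\big).$$
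The losses in this class lie in $[0,1]$ and have variance at most $r$. For such a class, Bousquet (2002) gives $V_r\le2\mathbb EV_r+C(\sqrt{rt/n}+t/n)$ with probability at least $1-e^{-t}$.

Apply this with $r=2^{-j}$ and $t=j+1+\log(1/\delta)$ for all $j\ge0$. The failure probabilities sum to less than $\delta$, and $j+1\le C\kappa$. For each $\omega$, choose the dyadic $r$ with $r/2<\max(R(\omega),1/n)\le r$. This gives (B.9).

**The alternative $\Gamma=m$.** Here we use only $|g_\omega-g_{\omega'}|\le\|\omega-\omega'\|$ and $g_\omega\in[0,1]$, which also hold under the hypotheses of Theorem 2. Extend $g_\omega$ continuously to the compact closure of $\Omega$.

For each $j\ge0$, cover the closure by at most $(3\cdot2^j)^m$ closed balls of radius $2^{-j}$. In the part of the closure lying in each ball, choose a minimizer of $R$. Every $\omega$ then has a chosen point $v_j$ with $\|v_j-\omega\|\le2^{1-j}$ and $R(v_j)\le R(\omega)$.

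Write $g_\omega^2=\sum_{j\ge0}f_j$, where $f_0=g_{v_0}^2$ and $f_j=g_{v_j}^2-g_{v_{j-1}}^2$. Then $|f_j|\le C2^{-j}$ and $\mathbb Ef_j^2\le C4^{-j}R(\omega)$. There are at most $(3\cdot2^j)^{2m}$ possibilities for $f_j$. Put $t_j=C(m(j+1)+\log(1/\delta))$. Bernstein's inequality and a union bound show that, with probability at least $1-\delta$, all $\omega$ satisfy
$$|R(\omega)-\hat R(\omega)|\le C\sum_j2^{-j}\Big(\sqrt{R(\omega)t_j/n}+t_j/n\Big).$$
Summing the series gives (B.9).

**From (B.9) to (7) and (8).** Inequality (7) is trivial if $R\le\hat R$. Otherwise $\rho(R)\le\rho(\hat R)$, and solving (B.9) as a quadratic inequality in $\sqrt R$ gives (7).

For (8), take any $\omega$ with $R(\omega)\le R(\hat\omega)$. Apply (B.9) to both parameters and use $\hat R(\hat\omega)\le\hat R(\omega)$:
$$R(\hat\omega)-R(\omega)\le C\Big(\sqrt{R(\hat\omega)\rho(R^*)}+\rho(R^*)\Big).$$
Let $R(\omega)$ tend to $R^*$ and solve again. □

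### B.5 Proof of Theorem 3

The construction uses random subsets of nearly orthogonal vectors, following Feldman (2016). Put
$$N=\max\{2,\lfloor e^{\Gamma_0/100}\rfloor\},\qquad a=\frac{\log N}{64},\qquad\pi=\frac{(\sqrt t+\sqrt a)^2}n.$$
Then $\Gamma_0/12800\le a\le\Gamma_0$. For small $c$ we have $\pi\le1/2$ and
$$\frac\pi4=r+\sqrt{\frac{ra}n}+\frac a{4n}\ge r+\theta,\qquad\frac{n(\pi-t/n)^2}\pi\le4a.\tag{B.10}$$

**The games.** If $N\le\max(2,e^{d/16})$ and $d\ge1$, then $\mathbb R^d$ contains unit vectors $v_1,\dots,v_N$ with pairwise inner products at most $1/2$. For $N=2$, take opposite vectors. Otherwise take normalized random sign vectors and use Hoeffding's inequality, since $\binom N2e^{-d/8}<1$.

A context is a subset $u\subseteq\{1,\dots,N\}$, and the observed action is always $0$. We use one of three games, each with one active player. Unused strategy coordinates are fixed at zero.

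*Game I* is used if $N=2$ or if $\log(n/(t+1))\ge\max(p,k)$. Take $v_j\in\mathcal W$, which is possible since $\Gamma_0\le m$. Allow only contexts with at most one element, and set
$$Y_{u,\omega}=[0,1],\qquad F_{u,\omega}(y)=y+\tfrac12-\sum_{j\in u}\langle v_j,\omega\rangle.$$
Here $N\le\max\{2,(n/(t+1))^{3/100}\}$. Hence $N\pi\le2N^2(t+1)/n\le1/2$ for small $c$.

*Game II* is used if Game I is not and $k\ge p$. Take the $v_j$ in a subspace $V$ of dimension $\min(k,m)\ge\Gamma_0/3$, and set
$$F_{u,\omega}(y)=y,\qquad Y_{u,\omega}=\{y\in[0,1]:y\ge\langle v_j,\omega\rangle-\tfrac12\text{ for all }j\in u\}.$$
The left endpoint of this interval is 1-Lipschitz in $\mathcal P_V\omega$, so Assumption 1(c) holds.

*Game III* is used in the remaining case. Then $\Gamma_0\le3p$ and $\Gamma_0\ge100$, so $\min(p-1,m)\ge\Gamma_0/6$. Take the $v_j$ in a subspace $V$ of this dimension. On $V\times\mathbb R$, viewed as a subspace of $\mathbb R^p$, set
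$$F_{u,\omega}(y)=y-\sqrt2\,(\mathcal P_V\omega,-\tfrac12),\qquad Y_{u,\omega}=\operatorname{conv}\big(\{0\}\cup\{(v_j,1):j\in u\}\big).$$

All three games satisfy the assumptions with $\mu=L=L_Y=\bar\Omega=1$, $L_\Phi=\sqrt2$ and $L_\ell=\ell_{\max}=2$. In each,
$$y_0(u)=0,\qquad\|y_{v_j}(u)\|^2=\tfrac14\mathbf 1\{j\in u\}.\tag{B.11}$$
This is immediate for Games I and II. In Game III, the solution is the projection of $x=\sqrt2(\mathcal P_V\omega,-\frac12)$ onto the strategy set. If $\omega=0$, or if $\omega=v_j$ with $j\notin u$, then $x$ has nonpositive inner product with every vertex, so the projection is $0$. If $\omega=v_j$ with $j\in u$, the projection is $y=\frac{\sqrt2}4(v_j,1)$. Indeed, $x-y=\frac{3\sqrt2}4(v_j,-1)$ is orthogonal to $y$ and has nonpositive inner product with every vertex.

Define a context distribution $P$ as follows. In Game I, each singleton has probability $\pi$ and the empty set has the remaining mass, which is at least $1/2$. In Games II and III, each index belongs to $u$ independently with probability $\pi$. By (B.11), $R(0)=0$ and $R(v_j)=\pi/4$.

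**Part (a).** Let $n_j$ count the sampled contexts that contain $j$, so that $\hat R(v_j)=n_j/(4n)$. Bounding relative entropy by the $\chi^2$-divergence for each observation and using (B.10),
$$\mathrm{KL}\big(\mathrm{Bin}(n,t/n)\,\|\,\mathrm{Bin}(n,\pi)\big)\le\frac{n(\pi-t/n)^2}{\pi(1-\pi)}\le8a.$$
The integer $t$ is a median of $\mathrm{Bin}(n,t/n)$. Data processing therefore gives $8a\ge\frac12\log(1/\mathbb P(n_j\le t))-\log2$. Thus
$$\mathbb P(n_j\le t)\ge\tfrac14e^{-16a}=\tfrac14N^{-1/4}.$$
The counts are independent in Games II and III. In Game I they are multinomial, hence negatively associated (Joag-Dev and Proschan, 1983). In both cases,
$$\mathbb P(n_j>t\text{ for all }j)\le\prod_j\mathbb P(n_j>t)\le e^{-N^{3/4}/4}<\tfrac23.$$
Any $j$ with $n_j\le t$ has $\hat R(v_j)\le r$ and $R(v_j)\ge r+\theta$.

**Part (b).** Take $\Omega=\{v_1,\dots,v_N\}$. Obtain $P_j$ from $P$ by lowering the probability of $j\in u$ to $t/n$. In Game I, move the removed mass to the empty set. Under $P_j$, the parameter $v_j$ has risk $r$, and every other parameter has risk $\pi/4\ge r+\theta$. In all three games,
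$$\mathrm{KL}(P_j^n\|P^n)\le n(\pi-t/n)^2(1/\pi+2)\le8a=\tfrac18\log N.$$
Let $\alpha=\frac1N\sum_jP_j^n(\hat\omega=v_j)$, and let $\mathrm{kl}$ denote binary relative entropy. Data processing gives $\mathrm{kl}(\alpha\,\|\,1/N)\le\frac18\log N$. Since $\mathrm{kl}(3/4\,\|\,1/N)\ge\frac16\log N$ for $N\ge2$, we have $\alpha<3/4$. Hence, for some $j$, the estimator misses $v_j$ with probability at least $1/4$ under $P_j$. □
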